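\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Limits of bit masking and block-wise decoding\\ in non-adaptive group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In non-adaptive group testing, pooled tests chosen in advance must reveal up to $d$ defective items among $N$. Bui et al.\ obtained linear decoding time by replacing every row of a given matrix with a block of $2\log N$ tests and decoding each block separately. We study how much of this logarithmic factor can be saved. First, if their product identifies up to $d \geq 3$ defective items with any decoder at all, then the given matrix contains a $\lfloor (d-1)/2 \rfloor$-disjunct submatrix with at least $\sqrt{N}/3$ columns. Second, we consider arbitrary matrices whose rows form separately decoded blocks of at most $s\log N$ tests. Let $N$ be large, $d \leq N^{1/2-\gamma}$ for a fixed $\gamma>0$, and $2 \leq s \leq \log N$. With zero error and $s \leq cd$, where $c=c(\gamma)>0$, we prove that $\Omega\big(\frac{d^2\log^2 N}{s\log(d/s)}\big)$ tests are necessary and $O\big(\frac{d^2\log^2 N}{s}\big)$ are sufficient. For every large fixed $d$, the optimum drops from $\Theta(\log^2 N)$ to $\Theta(\log N)$ at block size $\Theta(d\log N)$. With error probability $2^{-d/4} \leq \epsilon \leq 1/2$ and no false positives, the optimum is $\Theta\big(d\log N \cdot (1+\frac{\log(d/\epsilon)}{s})\big)$. The upper bounds are attained by random constructions whose blocks are decoded in linear time.
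\end{abstract}

\section{Introduction}
\label{sec:intro}

Dorfman~\cite{dorfman} introduced group testing to screen many blood samples with few tests. There are $N$ items, of which at most $d$ are defective, and a test on a subset of the items is positive exactly when the subset contains a defective item. In \textit{non-adaptive group testing}, all tests are fixed beforehand and form the rows of a binary measurement matrix. For zero error and $d \leq N^{1/2-\gamma}$, the number of tests needed lies between $\Omega(d^2\log N/\log d)$~\cite{dyachkov,ruszinko,furedi} and $O(d^2\log N)$~\cite{porat}. If a small error probability is allowed, it is $\Theta(d\log N)$. All logarithms are to base 2.

The simplest route to fast decoding is \textit{bit masking}. Each row of a matrix is replaced by a block of tests that spells out the index of a defective item whenever that item is alone in the row. The blocks are then decoded separately and their outputs are collected. The non-adaptive scheme of Cai et al.~\cite{cai} and the singleton-only scheme of Lee et al.~\cite{lee} work in this way and use $O(d\log d\cdot\log N)$ tests. Bui et al.~\cite{bui} stated the method as a general tensor product with blocks of $2\log N$ tests. They obtained $O(d^2\log^2 N)$ tests with zero error and $O(d\log N\cdot\log\frac{d}{\epsilon})$ tests with error probability $\epsilon$. Such schemes can be decoded in parallel, with no communication between blocks, but they use a logarithmic factor more tests than unrestricted schemes.

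The known fast decoders that avoid this factor combine information from many parts of the matrix. Indyk et al.~\cite{indyk} used list recovery. Cheraghchi and Nakos~\cite{cheraghchi} and Price and Scarlett~\cite{price} used binary splitting. Guruswami and Wang~\cite{guruswami} spread fragments of each index over many blocks and reassembled them. They also explained the loss in~\cite{cai,lee} through the failure probability of those particular constructions.

These results leave open whether the loss is inherent in separate decoding. A better code inside the blocks, a better choice of rows, or somewhat larger blocks might remove it. We know of no earlier lower bound that addresses this. The closest restriction in the literature is the separate decoding of \textit{items} studied by Scarlett and Cevher~\cite{scarlett}. There, each of $N$ decoders decides on one given item, and the converse concerns Bernoulli matrices.

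\subsection{Contributions}
\label{sub:contri}

\textbf{Overview:} There are three contributions. First, we prove a converse to the tensor product theorem of~\cite{bui} that holds for every decoder (Theorems~\ref{thr:two} and~\ref{thr:product}).

Second, we prove lower bounds for \textit{all} schemes with separately decoded blocks of at most $s\log N$ tests. Nothing is assumed about the matrix or about the running time of the block decoders. For $d\leq N^{1/2-\gamma}$ and $s\leq\min\{cd,\log N\}$, zero error requires
\[
\Omega\left( \frac{(d/s)^2\log N}{\log (d/s)} \right)
\]
blocks (Theorem~\ref{thr:zero}). This is the classical bound on the number of \textit{rows} of a $(d/s)$-disjunct matrix, although each block here has $s\log N$ rows. We also prove a lower bound for positive error probability (Theorem~\ref{thr:eps}).

Third, we construct schemes with larger blocks (Theorem~\ref{thr:upper}). They match the second bound up to a constant factor when false positives are forbidden, and they match the first up to a factor $O(\log(d/s))$.

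\textbf{Comparison:} Table~\ref{tbl:cmp} lists the bounds. For blocks of $O(\log N)$ tests, the lower bounds previously available were $\langle1\rangle$ and $\langle5\rangle$. We improve them by factors of order $\log N$ and $\log d$, respectively. The gap left in $\langle\mathbf{2}\rangle$ and $\langle\mathbf{3}\rangle$ is of the same kind as the long-standing gap in $\langle1\rangle$. Removing it at $s=2$ would close the latter, by Theorem~\ref{thr:bui}.

\begin{table*}[ht]
\centering
\caption{Number of tests for $2\leq d\leq N^{1/2-\gamma}$ and large $N$. Blocks have at most $s\log N$ tests.}
\scalebox{.88}{
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|l|c|c|}
\hline
No. & Setting & Lower bound & Upper bound\\
\hline
$\langle1\rangle$ & Zero error, unrestricted & $\Omega\big(\frac{d^2\log N}{\log d}\big)$~\cite{dyachkov} & $O(d^2\log N)$~\cite{porat}\\
\hline
$\langle\mathbf{2}\rangle$ & Zero error, product of~\cite{bui}, any decoder, $d\leq N^{1/5}$ & $\Omega\big(\frac{d^2\log^2 N}{\log d}\big)$ \textbf{(Corollary~\ref{cor:product})} & $O(d^2\log^2 N)$~\cite{bui}\\
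\hline
$\langle\mathbf{3}\rangle$ & Zero error, $2\leq s\leq\min\{cd,\log N\}$ & $\Omega\big(\frac{d^2\log^2 N}{s\log(d/s)}\big)$ \textbf{(Theorem~\ref{thr:zero})} & $O\big(\frac{d^2\log^2 N}{s}\big)$ \textbf{(Theorem~\ref{thr:upper})}\\
\hline
$\langle\mathbf{4}\rangle$ & Zero error, $s\geq\min\{192d,\log N\}$ & as in $\langle1\rangle$ & $O(d^2\log N)$ \textbf{(Theorem~\ref{thr:upper})}\\
\hline
$\langle5\rangle$ & Constant error, unrestricted & $\Omega(d\log N)$ & $O(d\log N)$~\cite{cheraghchi,price}\\
\hline
$\langle\mathbf{6}\rangle$ & \begin{tabular}{@{}l@{}} Error $2^{-d/4}\leq\epsilon\leq\frac12$, no false positives,\\ $2\leq s\leq\log N$\end{tabular} & \multicolumn{2}{c|}{$\Theta\big(d\log N\cdot\big(1+\frac{\log(d/\epsilon)}{s}\big)\big)$ \textbf{(Theorems~\ref{thr:eps} and~\ref{thr:upper})}}\\
\hline
\end{tabular}}
\label{tbl:cmp}
\end{table*}

\textbf{Techniques:} The main new tools are Lemmas~\ref{lem:chain} and~\ref{lem:hide}. They show that almost every item can be hidden from $\Omega(\log N)$ given blocks \textit{at once} by only $O(s)$ additional defective items. Several other ingredients are borrowed. The count over groups of blocks in Theorem~\ref{thr:zero} follows the own-subset argument for cover-free families~\cite{ruszinko,furedi}. Cutting an index in half, as in Theorem~\ref{thr:product}, is familiar from frameproof codes~\cite{blackburn}. Correlation inequalities were used to hide items from individual tests by Aldridge~\cite{aldridge}; see also~\cite{bay}. Our construction combines a random partition into small instances (as in~\cite[Proposition 7]{guruswami}), binary splitting~\cite{cheraghchi,price}, and the definite-defectives rule~\cite{abj}.

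\subsection{Outline}
Section~\ref{sec:pre} gives definitions and the known results that we use. Section~\ref{sec:product} treats the tensor product with an arbitrary decoder. Section~\ref{sec:lower} proves the lower bounds for block schemes, and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:eval} evaluates the schemes of~\cite{bui} against these bounds. The last section lists open problems.

\section{Preliminaries}
\label{sec:pre}

Calligraphic letters denote binary matrices. We use the following notation.
\begin{itemize}
\item $N=2^n$; $d$: the number of items, which are identified with $n$-bit strings; the bound on the number of defective items.
\item $\D$: the set of defective items.
\item $T$; $m$; $b=sn$: the number of tests; the number of blocks; the bound on the size of a block.
\item $B_j(x)$; $B_j(Y)$: the set of tests of block $j$ that contain item $x$; the union of these sets over $x\in Y$. The outcome of block $j$ is thus $B_j(\D)$.
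\item $\Bin(k,p)$: a binomial random variable.
\end{itemize}

\subsection{Disjunct matrices}
A matrix is \textit{$d$-disjunct} if no column is contained in the union of at most $d$ other columns.

\begin{theorem}[\cite{dyachkov,ruszinko,furedi}]
\label{thr:classical}
Fix $\gamma>0$. If $N$ is large and $1\leq d\leq N^{1/2-\gamma}$, then every $d$-disjunct matrix with at least $N$ columns has $\Omega(d^2\log N/\log(2d))$ rows.
\end{theorem}

\subsection{Block schemes}

\begin{definition}
An \emph{$s$-block scheme} consists of a $T\times N$ matrix, a partition of its rows into blocks of at most $s\log N$ rows, and a decoder for each block. The decoder is an arbitrary function that maps the outcome of its block to a set of items. The output of the scheme is the union of these sets. The scheme may be drawn at random. It has \emph{error $\epsilon$} if, for every $\D$ with $|\D|\leq d$, the output differs from $\D$ with probability at most $\epsilon$. It is \emph{one-sided} if the output is a subset of $\D$ for every realization and every such $\D$.
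\end{definition}

Let $T_\epsilon(s)$ be the least number of tests in a one-sided $s$-block scheme with error $\epsilon$. A scheme with error $0$ may be taken to be deterministic, and it is automatically one-sided. Two blocks of size at most $b/2$ can be merged without changing the output. We may therefore assume that
\begin{equation}
\label{merge}
m\leq 2T/b+1 .
\end{equation}

\subsection{Probabilistic tools}
Besides the inequalities of Markov, Chebyshev, Jensen, Chernoff and Hoeffding, we use four standard facts.
\begin{enumerate}
\item[(P1)] If each of $k$ indicator variables equals 1 with conditional probability at least $\theta$ given the past, then their sum stochastically dominates $\Bin(k,\theta)$.
\item[(P2)] (Harris~\cite{blm}.) For increasing events determined by independent bits, the probability of the intersection is at least the product of the probabilities.
\item[(P3)] (Efron--Stein~\cite{blm}.) Let $f$ be a function of $N$ independent bits, each equal to 1 with probability $p$. If flipping one bit changes $f$ by at most $a$, then $\mathrm{Var}\,f\leq Npa^2$.
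\item[(P4)] For integers $1\leq k\leq i$, we have $\Pr[\Bin(i,p)\geq k]\geq\frac12\min\{1,ip/k\}^k$.
\end{enumerate}
To see (P4), recall that $k$ is a median of $\Bin(i,k/i)$~\cite{kaas}. This settles the case $ip\geq k$. Otherwise, obtain $\Bin(i,p)$ from $\Bin(i,k/i)$ by keeping each success with probability $ip/k$.

\subsection{Review of Bui et al.'s scheme}
Let $\mathcal{S}$ be the $2n\times N$ matrix whose column $x$ is the string $x$ followed by its complement. For a $t\times N$ matrix $\mathcal{M}$, the tensor product $\mathcal{M}\circledcirc\mathcal{S}$ has one block for each row $i$ of $\mathcal{M}$. The tests of this block are indexed by a position and a bit value. Each contains the items of row $i$ that have this value at this position. The outcome of the block has weight $n$ exactly when row $i$ contains one defective item, and it then displays that item. The product is therefore a one-sided $2$-block scheme with $2nt$ tests.

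\begin{theorem}[Theorems 6 and 7 and Corollaries 2--4 of~\cite{bui}]
\label{thr:bui}
If $\mathcal{M}$ is $(d-1)$-disjunct, then $\mathcal{M}\circledcirc\mathcal{S}$ has error $0$. Suitable choices of $\mathcal{M}$ give error $0$ with $4n^2$ tests for $d=2$, and with $O(\min\{d^2n^2,\ d^2n^3/\log^2(dn)\})$ tests in general. A random $\mathcal{M}$ gives error $\epsilon$ with $O(dn\log\frac{d}{\epsilon})$ tests. The decoding time is linear in the number of tests.
\end{theorem}

\section{Tensor product with an arbitrary decoder}
\label{sec:product}

We first keep the matrix $\mathcal{M}\circledcirc\mathcal{S}$ and allow any decoder, including one that reads all blocks. We say that the product is \textit{$d$-separating} if distinct sets of at most $d$ items have distinct outcomes. This is necessary for zero-error decoding.

\subsection{Case of $d=2$}

\begin{theorem}
\label{thr:two}
If $\mathcal{M}\circledcirc\mathcal{S}$ is $2$-separating, then it has at least $0.41n^2-n$ rows.
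\end{theorem}
\begin{proof}
Let $\mathcal{M}$ have $t$ rows. Some $g\geq N/2^t$ items have the same column in $\mathcal{M}$. The outcome of a nonempty set of these items is determined by its outcome under $\mathcal{S}$, which takes at most $3^n$ values. Counting sets of one or two items gives $g^2/2\leq3^n$. Hence $t\geq(1-\frac12\log3)n-\frac12$, and the product has $2nt\geq0.41n^2-n$ rows.
\end{proof}

\subsection{General case}

\begin{theorem}
\label{thr:product}
Let $d\geq3$ and $k=\lfloor(d-1)/2\rfloor$. If $\mathcal{M}\circledcirc\mathcal{S}$ is $d$-separating, then some set of at least $\sqrt N/3$ columns of $\mathcal{M}$ forms a $k$-disjunct matrix.
\end{theorem}
\begin{proof}
Cut each item into a left half of $\lceil n/2\rceil$ bits and a right half of $\lfloor n/2\rfloor$ bits. A \textit{fiber} is the set of items with a given left half, or with a given right half. There are at most $3\sqrt N$ fibers, and each item lies in two of them. Call $x$ \textit{free} in a fiber if its column in $\mathcal{M}$ is not contained in the union of the columns of at most $k$ other items of that fiber.

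Suppose that $x$ is free in neither of its fibers, and let $Y_1$ and $Y_2$ be the two covering sets. Consider a test that contains $x$, given by a row $i$ of $\mathcal{M}$ and a bit position. One of $Y_1,Y_2$ consists of items that agree with $x$ at this position, and it has a member in row $i$. That member belongs to the test. Thus $Y_1\cup Y_2$ and $Y_1\cup Y_2\cup\{x\}$ have the same outcome. This is impossible because $2k+1\leq d$.

Every item is therefore free in some fiber, so some fiber has at least $\sqrt N/3$ free items. Their columns form a $k$-disjunct matrix.
\end{proof}

Theorems~\ref{thr:classical}, \ref{thr:two} and~\ref{thr:product} give the following.

\begin{cor}
\label{cor:product}
For large $N$ and $2\leq d\leq N^{1/5}$, every $d$-separating product $\mathcal{M}\circledcirc\mathcal{S}$ has $\Omega(d^2\log^2N/\log d)$ rows.
\end{cor}

\section{Lower bounds for block schemes}
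\label{sec:lower}

We now allow any matrix but require separate decoding. \textit{Throughout this section}, $\gamma\in(0,1/4]$ is fixed, $N$ is sufficiently large in terms of $\gamma$, and
\begin{equation}
\label{standing}
d\leq N^{1/2-\gamma},\qquad 1\leq s\leq n .
\end{equation}
Implied constants depend only on $\gamma$. We set
\[
L=\lceil 300s/\gamma^2\rceil ,
\]
so that $9\leq L\leq n^2$.

\subsection{What one block can certify}

\begin{definition}
Block $j$ \emph{certifies} an item $x$ in a set $D\ni x$ if every set $D'$ with $|D'|\leq|D|$ and $B_j(D')=B_j(D)$ contains $x$. For a set $Y$, let $A_j(Y)$ be the set of items $x$ that block $j$ certifies in $Y\cup\{x\}$.
\end{definition}

One can think of $A_j(Y)$ as the items that remain visible to block $j$ when the items of $Y$ are defective.

\begin{lemma}
\label{lem:mono}
(a) If $Y\subseteq Y'$, then $A_j(Y')\subseteq A_j(Y)$.

(b) If block $j$ of a one-sided scheme outputs $x$ on a set $\D$ with $|\D|\leq d$, then $x\in A_j(Y)$ for every $Y\subseteq\D$.
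\end{lemma}
\begin{proof}
(a) Put $D=Y\cup\{x\}$ and $E=Y'\cup\{x\}$. If $D'$ shows that $x$ is not certified in $D$, then $D'\cup(E\setminus D)$ shows that $x$ is not certified in $E$.

(b) The block also outputs $x$ on every $D'$ with $|D'|\leq|\D|$ and the same outcome, so every such $D'$ contains $x$. Thus $x\in A_j(\D)$, and (a) applies.
\end{proof}

In a sequence of items $y_1,y_2,\ldots$, with repetitions allowed, index $i$ is a \textit{hit} for block $j$ if $y_i\in A_j(\{y_1,\ldots,y_{i-1}\})$. A \textit{chain} is a sequence in which every index is a hit.

A block of $sn$ tests has too few outcomes to certify much more than $s$ typical items at the same time. In a chain, however, each item has to be certified only when it arrives, and later items may erase it. The next lemma shows that long chains are rare all the same.

\begin{lemma}
\label{lem:chain}
Every block has at most $N^{\gamma L/4}$ chains of length $L$.
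\end{lemma}
\begin{proof}
We omit the subscript $j$. For each possible outcome $U$ of the block, fix an ordered set $D^*(U)$ of minimum size with outcome $U$. Let $y_1,\ldots,y_L$ be a chain, and put $U_i=B(\{y_1,\ldots,y_i\})$. Since $y_i$ is certified in $\{y_1,\ldots,y_i\}$, we have $y_i\in D^*(U_i)$. Also, $|D^*(U_i)|\leq L$.

Let $w=\gamma n/16$ and $Z_0=\emptyset$. Call $i$ \textit{heavy} if $|B(y_i)\setminus Z_{i-1}|>w$, and then set $Z_i=Z_{i-1}\cup B(y_i)$ and $Q_i=\emptyset$. Otherwise call $i$ \textit{light}, and set $Z_i=Z_{i-1}$ and $Q_i=B(y_i)\setminus Z_i$. There are at most $b/w=16s/\gamma$ heavy indices. With $R_i=Q_1\cup\cdots\cup Q_i$, we have $U_i=Z_i\cup R_i$.

\textbf{Encoding:} We record
\begin{itemize}
\item the set of heavy indices and the items at those indices;
\item the set $R_L$;
\item for each light $i$, the position of $y_i$ in $D^*(U_i)$, and $\lfloor w\rfloor$ bits that specify $Q_i\cap R_{i-1}$ as a subset of $Q_i$.
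\end{itemize}

\textbf{Decoding:} The first part of the record determines every $Z_i$. Proceed downward from $i=L$, with $R_i$ known. If $i$ is heavy, then $R_{i-1}=R_i$. If $i$ is light, we obtain in turn $U_i=Z_i\cup R_i$, the item $y_i$, the set $Q_i$, and $R_{i-1}=(R_i\setminus Q_i)\cup(Q_i\cap R_{i-1})$.

The record thus determines the chain. The logarithm of the number of records is at most
\[
\Big(\frac{16sn}{\gamma}+sn\Big)+L(1+\log L)+Lw\ \leq\ \frac{\gamma nL}{16}+\frac{\gamma nL}{8}+\frac{\gamma nL}{16}=\frac{\gamma nL}{4},
\]
where we used $s\leq\gamma^2L/300$ and $L\leq n^2$.
\end{proof}

\begin{lemma}
\label{lem:hits}
Fix a block $j$, and let $y_1,\ldots,y_k$ be random items.

(a) Suppose that each $y_i$, given the earlier items, is uniform on a set of at least $kN^{\gamma/3}$ items. Then there are $L$ or more hits with probability at most $N^{-10}$.

(b) Suppose that the $y_i$ are independent and uniform on a set $S$ with $|S|\geq kN^{\gamma/3}$. Then $Y=\{y_1,\ldots,y_k\}$ satisfies $\E|A_j(Y)\cap S|\leq L|S|/k$.
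\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:mono}(a), the items at any $L$ hits form a chain. A given chain appears at $L$ given indices with probability at most $(kN^{\gamma/3})^{-L}$. By Lemma~\ref{lem:chain}, the probability in question is at most
\[
k^L\cdot N^{\gamma L/4}\cdot(kN^{\gamma/3})^{-L}=N^{-\gamma L/12}\leq N^{-10}.
\]

(b) By Lemma~\ref{lem:mono}(a), each index is a hit with probability at least $\E|A_j(Y)\cap S|/|S|$. By (a), the expected number of hits is at most $L-1+kN^{-10}\leq L$.
\end{proof}

\subsection{Case of $\epsilon=0$}

Random defective items hide a typical item from most blocks. For zero error, we have to hide it from all of them. The following lemma handles $\Theta(\log N)$ blocks with $O(s)$ items.

\begin{lemma}
\label{lem:hide}
Let $J$ be a set of at most $\ell$ blocks, where $1\leq\ell\leq\gamma n/4$. For all but fewer than $N^\gamma$ items $x$, there is a set $Y$ with $|Y|\leq9L$ such that $x\notin A_j(Y)$ for every $j\in J$.
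\end{lemma}
\begin{proof}
Suppose that the set $V_0$ of items with no such $Y$ has at least $N^\gamma$ elements. We run a random process that shrinks a set $V$, initially $V_0$, and enlarges a set $Y$, initially empty. Ties are broken by a fixed rule. Every block of $J$ starts \textit{open}, and it is \textit{closed} only when $V\cap A_j(Y)=\emptyset$. By Lemma~\ref{lem:mono}(a), this equality persists afterward.

Each of the two phases below shrinks $V$ by a factor of at most $2^\ell$. Hence $|V|\geq N^{\gamma/2}\geq8LN^{\gamma/3}$ throughout, and Lemma~\ref{lem:hits}(a) applies to the draws of each phase.

\textbf{Phase 1:} Repeat the following $8L$ times. While some open block $j$ has $|V\cap A_j(Y)|\leq|V|/2$, replace $V$ by $V\setminus A_j(Y)$ and close $j$. Then draw an item uniformly from $V$ and add it to $Y$.

Each block is closed at most once, so $V$ shrinks by a factor of at most $2^\ell$. Fix $j\in J$. At each draw, either $j$ is closed or the draw is a hit for $j$ with conditional probability more than $1/2$. Apply (P1) to the indicators of the events ``$j$ is closed or the draw is a hit''. If $j$ is still open at the end of the phase, their sum is the number of hits. So $j$ remains open with probability at most
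\[
\Pr[\Bin(8L,1/2)<L]+N^{-10}\leq\e^{-2L}+N^{-10}\leq1/L .
\]
We may therefore fix a run of Phase 1 that leaves at most $\ell/L$ blocks open.

\textbf{Phase 2:} Repeat the following $L$ times. Classify the items $x\in V$ by the set of open blocks $j$ with $x\in A_j(Y)$, and replace $V$ by a largest class. Close every open block with $V\cap A_j(Y)=\emptyset$. Then draw an item uniformly from $V$ and add it to $Y$.

There are at most $2^{\ell/L}$ classes in each round, so $V$ shrinks by a factor of at most $2^\ell$ in total. A block that is open at a draw has $V\subseteq A_j(Y)$. Hence, if it is still open at the end, all $L$ draws of this phase are hits for it. This happens for some block with probability at most $\ell N^{-10}<1$.

Some run thus closes every block of $J$. At its end, $|Y|\leq9L$, and the nonempty set $V\subseteq V_0$ is disjoint from every $A_j(Y)$ with $j\in J$. This contradicts the definition of $V_0$.
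\end{proof}

\begin{theorem}
\label{thr:zero}
There is a constant $c=c(\gamma)\in(0,1/2)$ such that the following holds under~\eqref{standing}. If $s\leq cd$, then every $s$-block scheme with error $0$ has $\Omega\big((d/s)^2\log N/\log(d/s)\big)$ blocks, and
\[
T_0(s)=\Omega\left(\frac{d^2\log^2N}{s\log(d/s)}\right).
\]
\end{theorem}
\begin{proof}
Let $\kappa=d/L$, and choose $c$ so that $\kappa\geq100$. Put
\[
\ell=\max\left\{1,\left\lfloor\frac{\gamma n}{4\log\kappa}\right\rfloor\right\},
\qquad\text{so that}\qquad \frac{\gamma n}{8\log\kappa}\leq\ell\leq\frac{\gamma n}{4}.
\]
We claim that $m>\ell\kappa^2/200$. Since $\kappa=\Theta(d/s)$ and $\kappa\leq d/s$, this gives the bound on the number of blocks, and~\eqref{merge} then gives the bound on $T_0(s)$. Suppose that $m\leq\ell\kappa^2/200$.

The number of sets $J$ of at most $\ell$ blocks is at most
\[
(\e\kappa^2/200)^\ell\leq\kappa^{2\ell}\leq\max\{d^2,N^{\gamma/2}\}\leq N^{1-2\gamma}.
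\]
Hence at most $N^{1-\gamma}<N/2$ items are exceptional in Lemma~\ref{lem:hide} for some $J$.

Apply Lemma~\ref{lem:hits}(b) to $\lfloor d/2\rfloor\geq d/3$ draws from the set of all items. It gives a set $Y_0$ with $|Y_0|\leq d/2$ and $\sum_j|A_j(Y_0)|\leq3mN/\kappa$. At least $N/2$ items then lie in at most $6m/\kappa\leq0.03\,\ell\kappa$ of the sets $A_j(Y_0)$. Choose such an item $x$ that is not exceptional for any $J$.

Divide the blocks $j$ with $x\in A_j(Y_0)$ into at most $\lceil0.03\kappa\rceil\leq0.04\kappa$ groups of at most $\ell$ blocks. For each group, Lemma~\ref{lem:hide} gives a set of at most $9L$ items that hides $x$ from that group. Let $\D$ be the union of these sets with $Y_0$ and $\{x\}$. Then
\[
|\D|\leq0.36d+d/2+1\leq d .
\]
By Lemma~\ref{lem:mono}(b), no block outputs the defective item $x$. This is a contradiction.
\end{proof}

The bound on the number of blocks did not use their disjointness. It therefore also holds when several decoders may read the same test.

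\subsection{Case of $\epsilon>0$}

Here the defective set must be random, so we need the probability that an item is hidden from all blocks. The next lemma uses only Lemma~\ref{lem:mono}(a), Lemma~\ref{lem:hits}, and the bounds $9\leq L\leq n^2$. We will apply it to a second family of sets $A_j(Y)$ as well.

Let $h=\lfloor d/4\rfloor$. Let $Y_0$ be the set of $h$ independent uniform items. Independently, let $Y_1$ contain each item independently with probability $p=d/(8N)$. Put $Y=Y_0\cup Y_1$, and let $\phi$ be the fraction of items that lie in none of the sets $A_j(Y)$.

\begin{lemma}
\label{lem:random}
Suppose that $d$ is larger than a suitable absolute constant and that there are at most $m\leq d^2$ blocks. Put $\Lambda=mL^2/d$.

(a) $\E\phi\geq\frac15\e^{-160\Lambda}$.

(b) If $L\leq\log d$ and $\Lambda\leq(\ln d)/1600$, then $\Pr[\phi\geq d^{-0.1}/8]\geq0.8$.
\end{lemma}
\begin{proof}
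By Lemma~\ref{lem:hits}(b), the bound $h\geq d/5$, and Markov's inequality,
\begin{equation}
\label{good}
\sum_j|A_j(Y_0)|\leq50mLN/d
\end{equation}
with probability at least $0.9$. Fix such a $Y_0$. Let $V$ be the set of items that lie in at most $W=100mL/d$ of the sets $A_j(Y_0)$, so that $|V|\geq N/2$. Put $S_j=A_j(Y_0)\cap V$. For $x\in S_j$, let $F_j(x)$ be the event
\[
x\notin A_j\big(Y_0\cup(Y_1\cap S_j)\big).
\]
This event is increasing in $Y_1$. For $x\in V$, let $F(x)$ be the intersection of the events $F_j(x)$ over all $j$ with $x\in S_j$. If $F(x)$ occurs, then $x$ lies in no $A_j(Y)$.

\textbf{One block:} List $S_j$ as $x_1,x_2,\ldots$ in nondecreasing order of $\Pr[F_j(x)]$. Take $i\geq N^{\gamma/2}$ and $S=\{x_1,\ldots,x_i\}$. Conditioned on $|Y_1\cap S|\geq2L$, the set $Y_1\cap S$ can be coupled to contain $2L$ independent uniform draws from $S$. By Lemma~\ref{lem:hits}(b), the conditional expectation of the number of $x\in S$ for which $F_j(x)$ occurs is then at least $i/2$. Since $x_i$ has the largest probability in $S$, (P4) gives
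\[
\Pr[F_j(x_i)]\geq\frac14\min\left\{1,\frac{ip}{2L}\right\}^{2L}.
\]
For every $a>0$, we have $\sum_{1\leq i\leq a}\ln(a/i)\leq\int_0^a\ln(a/u)\,du=a$. Taking $a=2L/p$ yields
\begin{equation}
\label{oneblock}
\sum_{i\geq N^{\gamma/2}}\ln\frac1{\Pr[F_j(x_i)]}\leq|S_j|\ln4+\frac{32L^2N}{d}.
\end{equation}

\textbf{All blocks:} For every $j$, delete from $V$ the items $x_i\in S_j$ with $i<N^{\gamma/2}$. At most $d^2N^{\gamma/2}\leq N/4$ items are deleted, so the remaining set $V'$ has at least $N/4$ items. By (P2), \eqref{good} and~\eqref{oneblock},
\[
\sum_{x\in V'}\ln\frac1{\Pr[F(x)]}\leq(70L+32L^2)\frac{mN}{d}\leq40\Lambda N .
\]
Let $\phi'\leq\phi$ be the number of $x\in V'$ for which $F(x)$ occurs, divided by $N$. Jensen's inequality gives $\E[\phi'\mid Y_0]\geq\frac14\e^{-160\Lambda}$. This proves (a).

\textbf{Concentration:} Under the assumptions of (b), we have $m\leq d\ln d$, $W\leq\ln d$ and $\E[\phi'\mid Y_0]\geq d^{-0.1}/4$. Put $\theta=d^{-0.9}$. If $|A_j(Y_0)|>\theta N$, then each draw of $Y_0$ had conditional probability more than $\theta$ of being a hit. Apply (P1) to the events ``the draw is a hit, or the set $A_j$ had at most $\theta N$ items before it''. Together with Lemma~\ref{lem:hits}(a), this gives
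\[
\Pr[|A_j(Y_0)|>\theta N]\leq\Pr[\Bin(h,\theta)<L]+N^{-10}\leq\e^{-d^{0.1}/40}+N^{-10}.
\]
So, for large $d$, with probability at least $0.85$ both~\eqref{good} holds and $|S_j|\leq\theta N$ for all $j$. Fix such a $Y_0$.

Adding an item $y$ to $Y_1$, or removing it, can affect $F(x)$ only if $x$ and $y$ lie in a common $S_j$. As $y$ lies in at most $W$ of these sets, $\phi'$ changes by at most $W\theta$. By (P3), its variance is at most $d^{-0.8}\ln^2d$. Chebyshev's inequality gives
\[
\Pr[\phi'<d^{-0.1}/8\mid Y_0]\leq64d^{-0.6}\ln^2d ,
\]
which is at most $0.05$ for large $d$. This proves (b).
\end{proof}

\begin{theorem}
\label{thr:eps}
Assume~\eqref{standing}, and let $2^{-d/4}\leq\epsilon\leq1/2$.

(i) $T_\epsilon(s)=\Omega\big(d\log N\cdot\big(1+\frac{\log(d/\epsilon)}{s}\big)\big)$.

(ii) If also $\epsilon\geq N^{-\gamma}$, then every $s$-block scheme with error $\epsilon$, one-sided or not, has $\Omega\big(d\log N\cdot\big(1+\frac{\log(d/\epsilon)}{s\log^2(2s)}\big)\big)$ tests.
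\end{theorem}
\begin{proof}
(i) Some realization of the scheme decodes at least half of the sets of size $d$. Hence $2^T\geq\frac12\binom Nd$, and $T\geq dn/2-1$. This already proves the claim if $d$ is bounded or if $L>\frac12\log(d/\epsilon)$. We may thus assume that $d$ is large and that
\[
s\leq L\leq\tfrac12\log(d/\epsilon)\leq d/4 .
\]
Then $b\leq T$. By~\eqref{merge}, every realization has at most $m=\lfloor3T/b\rfloor$ blocks. With $\Lambda=mL^2/d$,
\begin{equation}
\label{TLambda}
T\geq\frac{\Lambda\,d\,s\,n}{3L^2}.
\end{equation}
It suffices to prove that $\Lambda=\Omega(\log(d/\epsilon))$. This is clear if $m>d^2$, so assume that $m\leq d^2$. We draw $\D$ independently of the scheme and apply Lemma~\ref{lem:random} to each realization. By Chernoff's bound, $\Pr[|Y_1|>d/2]\leq(\e/4)^{d/2}\leq2^{-d/4}\leq\epsilon$.

Suppose first that $\epsilon\leq1/d$. Let $\D=Y\cup\{z\}$ for an independent uniform item $z$. If $|Y_1|\leq d/2$ and $z$ lies in no $A_j(Y)$, then $|\D|\leq d$, and the scheme misses $z$ by Lemma~\ref{lem:mono}(b). Lemma~\ref{lem:random}(a) therefore gives $\frac15\e^{-160\Lambda}\leq2\epsilon$. Hence $\Lambda=\Omega(\log(1/\epsilon))=\Omega(\log(d/\epsilon))$.

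Suppose next that $\epsilon>1/d$, so that $L\leq\log d$. Assume that $\Lambda\leq(\ln d)/1600$. Let $\D=Y\cup\{z_1,\ldots,z_h\}$ for independent uniform items $z_i$. Again $|\D|\leq d$ whenever $|Y_1|\leq d/2$. By Lemma~\ref{lem:random}(b), with probability at least
\[
0.8-\e^{-hd^{-0.1}/8}-2^{-d/4}>0.7
\]
we have $|\D|\leq d$ and some $z_i$ lies in no $A_j(Y)$. The scheme then fails, contrary to $\epsilon\leq1/2$. Hence $\Lambda>(\ln d)/1600=\Omega(\log(d/\epsilon))$.

(ii) Let $w=\delta n/\log(2s)$. For a small enough $\delta=\delta(\gamma)\in(0,1)$, a block has at most $(\e b/w)^w\leq N^{\gamma/2}$ subsets of size at most $w$. Redefine
\[
A_j(Y)=\{x:|B_j(x)\setminus B_j(Y)|>w\},\qquad L=\lceil b/w\rceil+9=O(s\log(2s)).
\]
These sets decrease as $Y$ grows. Each hit makes more than $w$ new tests positive, so no sequence has $L$ hits. Thus Lemma~\ref{lem:mono}(a), Lemma~\ref{lem:hits} and Lemma~\ref{lem:random} remain valid. The only step of (i) that needs a replacement is the use of Lemma~\ref{lem:mono}(b).

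Let $z$ be one of the final uniform draws. Let $X\supseteq Y$ be the set formed by $Y$ and the other final draws, so that $z$ is independent of $X$. Suppose that $|\D|\leq d$, that $z$ lies in no $A_j(Y)$, and that the output is nevertheless $\D$. Then either $z\in X$, or some block $j$ has $z$ as its only output outside $X$. The outcome of that block is $B_j(X)$ together with at most $w$ further tests. Given $X$ and the scheme, this leaves at most $d+mN^{\gamma/2}$ possible values of $z$.

In the first case of (i), this event has probability at most $2N^{-3\gamma/2}\leq\epsilon$, so $\frac15\e^{-160\Lambda}\leq3\epsilon$. In the second case, $m\leq d\ln d$. The event then occurs for some $z_i$ with probability at most $2N^{-3\gamma/2}\ln d<0.1$, so the scheme still fails with probability more than $1/2$. In both cases $\Lambda=\Omega(\log(d/\epsilon))$, and~\eqref{TLambda} completes the proof.
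\end{proof}

\section{Construction with larger blocks}
\label{sec:upper}

A block of $\mathcal{M}\circledcirc\mathcal{S}$ is lost as soon as it contains two defective items. A block that tolerates $\sigma$ defective items is overloaded with probability exponentially small in $\sigma$, so fewer repetitions are needed. Its decoder must stay one-sided even when it is overloaded.

\begin{theorem}
\label{thr:upper}
Let $N\geq16$, $2\leq d\leq N$, $s\geq2$ and $0<\epsilon\leq1/2$. Put $\rho=\log N$ if $s\geq192d$, and $\rho=\min\{s,\log N\}$ otherwise. Then
\[
T_\epsilon(s)=O\left(d\log N\cdot\Big(1+\frac{\log(d/\epsilon)}{\rho}\Big)\right),\qquad
T_0(s)=O\left(\frac{d^2\log^2N}{\rho}\right).
\]
Each block is decoded in time linear in its size, given constant-time access to stored tables that describe it.
\end{theorem}
\begin{proof}
For $s<192$, use Theorem~\ref{thr:bui}. Assume that $s\geq192$.

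\textbf{Construction of a block:} Fix a set $Q$ of items and an integer $\sigma\geq1$. Take the binary tree of prefixes, whose leaves at level $n$ are the items. Extend each leaf by a path down to level $3n$. Give every node at levels $1,\ldots,3n$ an independent uniform label in $\{1,\ldots,64\sigma\}$. For each level and each label, one test contains the items of $Q$ whose node at that level has that label. The block has $192\sigma n$ tests.

\textbf{Decoding:} Search the tree breadth first, from the root down to level $2n$. Examine the children of each retained node, and retain a child if the test given by its level and label is positive. If more than $4\sigma n$ nodes would be examined, stop and output nothing.

Otherwise, let $K$ be the set of items whose node at level $2n$ is retained. Then $\D\cap Q\subseteq K$. Each member of $K$ accounts for $n$ examined nodes of its own, so $|K|\leq4\sigma$. Output $x\in K$ if, at some level greater than $2n$, its label gives a positive test and is shared by no other member of $K$. Such a test contains an item of $\D\cap Q$, which can only be $x$. The decoder therefore never outputs a non-defective item. It takes time $O(\sigma n)$.

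\textbf{Failure probability of a block:} Let $x\in\D\cap Q$, and suppose that $|\D\cap Q|\leq\sigma$. Call a node \textit{defective} if it lies on the path of an item of $\D\cap Q$. Condition on the labels of these nodes, which determine all outcomes. Every other node, when examined, is retained independently with probability at most $1/64$.

At most $2\sigma n$ defective nodes are examined, and at most $\sigma n$ non-defective nodes have a defective parent. Each retained node has at most two children. So, if the search stops early, at least $k=\lceil\sigma n/2\rceil$ of the first $2\sigma n$ examined non-defective nodes are retained. This has probability at most
\[
\binom{2\sigma n}{k}64^{-k}\leq(\e/16)^k\leq2^{-\sigma n}\leq1/N .
\]
The set $K$ is independent of the labels at the last $n$ levels. At each of these levels, independently, $x$ shares its label with another member of $K$ with probability at most $1/16$. The block thus misses $x$ with probability at most $1/N+N^{-4}\leq2/N$.

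\textbf{The scheme:} If $s\geq192d$, put $\sigma=d$ and $G=1$. Otherwise, put $\sigma=\min\{\lfloor s/192\rfloor,n\}$ and $G=\lceil4\e d/\sigma\rceil$. In one repetition, assign the items independently and uniformly to $G$ sets $Q$, and build a block for each set. This takes $O(dn)$ tests.

Fix $x\in\D$. In the first case, a repetition misses $x$ with probability at most $2/N\leq2^{-n/2}$. In the second case, at least $\sigma$ other defective items join $x$ with probability at most $\binom d\sigma G^{-\sigma}\leq4^{-\sigma}$. The repetition then misses $x$ with probability at most $4^{-\sigma}+2/N\leq2^{-\sigma/2}$. Both bounds are $2^{-\Omega(\rho)}$. By a union bound over $\D$, error $\epsilon$ is achieved with $O(1+\log(d/\epsilon)/\rho)$ independent repetitions.

Finally, there are fewer than $N^{2d}$ sets of at most $d$ items. With $\epsilon=N^{-2d}$, some realization is correct on all of them. This gives the bound on $T_0(s)$.
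\end{proof}

\section{Evaluation}
\label{sec:eval}

Our evaluation is asymptotic. The constants in Section~\ref{sec:lower} are large and have not been optimized, so those bounds say nothing about small values of $d$.

\subsection{Blocks of $O(\log N)$ tests}

Theorems~\ref{thr:bui}, \ref{thr:zero} and~\ref{thr:eps} show how far the block schemes of~\cite{bui} can be improved.

\begin{cor}
Fix $\gamma\in(0,1/4]$ and $s\geq2$. Let $d$ and $N$ be sufficiently large, with $d\leq N^{1/2-\gamma}$. Among all $s$-block schemes:
\begin{enumerate}
\item[(a)] the zero-error bound $O(d^2\log^2N)$ of~\cite{bui} is optimal up to a factor $O(\log d)$;
\item[(b)] if $d\geq N^\gamma$, then $T_0(s)=\Theta(d^2\log N)$, and this order is attained by the nonrandom scheme of~\cite[Corollary 3]{bui};
\item[(c)] for $\max\{2^{-d/4},N^{-\gamma}\}\leq\epsilon\leq1/2$, the bound $O(d\log N\cdot\log\frac d\epsilon)$ of~\cite{bui} is optimal up to a constant factor, even if false positives are allowed.
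\end{enumerate}
\end{cor}

In the range of (b), the Kautz--Singleton matrix~\cite{kautz} has only $O(d^2)$ rows, so separate decoding costs a full factor of order $\log N$. Part (c) also shows that the factor $\log d$ in~\cite{cai} and in the singleton-only scheme of~\cite{lee} cannot be avoided with such blocks. For $d=2$, Theorem~\ref{thr:two} shows that the $4\log^2N$ tests of~\cite{bui} are asymptotically within a factor of 10 of the best product with $\mathcal{S}$.

\subsection{Larger blocks}

Theorems~\ref{thr:zero}, \ref{thr:eps} and~\ref{thr:upper}, together with the counting bound, locate the block size at which the extra factor disappears.

\begin{cor}
(a) There is an absolute constant $c>0$ such that, for fixed $d$ and $s$ and $N\to\infty$,
\[
T_0(s)=\Theta(\log^2N)\ \text{ if }2\leq s\leq cd,\qquad T_0(s)=\Theta(\log N)\ \text{ if }s\geq192d .
\]
(b) Fix $\gamma\in(0,1/4]$ and $\epsilon\in(0,1/2]$. For large $d\leq N^{1/2-\gamma}$ and $s\geq2$, we have $T_\epsilon(s)=O(d\log N)$ if and only if $s=\Omega(\log d)$.
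\end{cor}

\section{Conclusion}
\label{sec:cls}

In the ranges stated above, the logarithmic loss in the scheme of Bui et al.\ has two independent causes. For zero error, their product needs the extra factor whatever decoder is used. Separate decoding of small blocks also needs an extra factor whatever matrix is used. Enlarging the blocks by a factor $s$ saves a factor of order $s$ in the number of tests, until the extra factor is gone. This trade-off is exact for one-sided schemes with $2^{-d/4}\leq\epsilon\leq1/2$. For zero error and $s\leq\min\{cd,\log N\}$, it is exact up to a factor $O(\log(d/s))$.

\textit{Open problems:} The matrices of Theorem~\ref{thr:upper} are random and must be stored. Is there a nonrandom construction with the same trade-off whose entries can be generated in time polynomial in $T$? Can the factor $\log^2(2s)$ in Theorem~\ref{thr:eps}(ii) be removed? Finally, does the drop from $\Theta(\log^2N)$ to $\Theta(\log N)$ occur at a single value of $s$, and what is that value for $d=2$?

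\end{document}
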